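# A CLuP objective without spurious local minima for the positive Gaussian Hopfield model, and a landscape threshold for the negative one

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous relaxations of the ground state problem in the *positive* and *negative* Hopfield (±Hop) models, with Gaussian patterns and any fixed load $\alpha>0$. Stojnic found numerically that gradient descent on a *Controlled Loosening-up* (CLuP) barrier objective nearly reaches the predicted ground state energies.

For +Hop, and also for the Sherrington–Kirkpatrick (SK) model, we prove that a corrected CLuP objective has **no spurious local minima**. For each $\varepsilon>0$, one term of the objective can be replaced by a deterministic coordinatewise potential, which also depends on the norm. With high probability, *every* local minimum then rounds to a configuration within $\varepsilon$ of the ground state energy. The origin is feasible and no parameter is annealed.

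For −Hop we determine the best energy to which a smooth landscape with linearly many uphill directions can lead from the origin. It is the value of a scalar martingale problem. A deterministic correction approaches it, and instance-dependent corrections cannot exceed it. For small $\alpha$ it falls short of the ground state.

**Index Terms: Hopfield models; CLuP algorithm; optimization landscapes; Parisi equation.**

## 1 Introduction

For a symmetric matrix $A\in\mathbb R^{n\times n}$, consider the binary quadratic problem

$$H_{\max}=\max_{x\in\{\pm1\}^n}H(x),\qquad H(x)=\frac{x^TAx}{2n}.\tag{1}$$

For $A\succeq0$, semidefinite programming guarantees a fraction $2/\pi$ of the optimum [3]. Random instances can be much easier. However, the algorithms known to solve them follow carefully prescribed trajectories, and their analysis says little about the rest of the space.

The CLuP algorithm of [1] simply descends a barrier objective. Write $\overline v=\frac1n\sum_iv_i$, let scalar functions act coordinatewise, and set $q(x)=\overline{x^2}$. In this scaling, the objective used in [1] for the square positive Hopfield model is

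$$-t_0\sqrt{q(x)}-\log\big(2H(x)-4q(x)+\kappa\big)-\overline{\log(1-x^2)}.\tag{2}$$

Its success is linked in [1] to an absence of local optima, observed after minimizing (2) over each sphere. The role of other geometric features is left open there. A one-dimensional profile cannot exclude traps in $\mathbb R^n$, and glassy landscapes are expected to contain exponentially many. We ask whether an objective of this kind can be free of traps in all $n$ dimensions.

## 2 ±Hop landscapes — basics, prior work, and contributions

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries, with $m/n\to\alpha\in(0,\infty)$. The table lists the three models and two functions attached to each.

| model | $A$ | $R(g)$ | $e(u,v)$ |
|---|---|---|---|
| +Hop | $G^TG/n$ | $\alpha/(1-g)$ | $(\sqrt{\alpha v}+u)^2$ |
| −Hop | $-G^TG/n$ | $-\alpha/(1+g)$ | $-(\sqrt{\alpha v}-u)_+^2$ |
| SK | GOE, off-diagonal variance $1/n$ | $g$ | $2u\sqrt v$ |

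The energies reported in [1] correspond to $\sqrt{2|H|}$. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ never depend on $n$. We use freely that $\|A\|\le C$ whp. Our target sets are

$$S(E,\varepsilon)=\{x\in\mathbb R^n:\ \|x-\operatorname{sign}x\|^2\le\varepsilon n,\ \ H(\operatorname{sign}x)\ge E\}.$$

**Definition.** A $C^2$ function $U:\mathbb R^n\to\mathbb R$, with $D=n\nabla^2U$, is *$(L,\delta)$-benign towards $S$* if:

- **(B1)** $U(0)\ge\delta$, and $U\le L-q/L$ everywhere.
- **(B2)** $\|D(x)\|\le L$ and $\|D(x)-D(x')\|_F\le L(1+\|x-x'\|)$ for all $x,x'$.
- **(B3)** At every $x\notin S$ with $U(x)>0$, at least $\delta n$ eigenvalues of $D(x)$ are $\ge\delta$.

### 2.1 Prior work

***Theoretical aspects:*** The Parisi formula for SK is due to Guerra and Talagrand [4, 5]. Hopfield models lack the convexity that their proofs use. Mourrat [8] obtained one bound for bipartite models from Panchenko's synchronization [7]. Chen, Issa and Mourrat [9] matched it for centered Ising spins through a convexity property of the cascade transform. Formulas for Hopfield free energies appear in [10–12]. Lopatto [13] proved that the SK Parisi measure has no gaps. We use his analytic inequalities, but none of the limiting Hopfield formulas.

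***Algorithmic aspects:*** Near ground states were found by Hessian ascent for spherical models without overlap gap [14], and by incremental message passing for SK [15, 16, 18]. Limits of Lipschitz algorithms were determined in [20] and, for perceptron-type models, by stochastic control in [21].

The closest work is that of Jekel, Sandhu and Shi [17]. They correct the SK energy by the generalized TAP potential of Chen, Panchenko and Subag [19], and take random steps in the top eigenspace of the Hessian. Our potential is a tilted Hopfield counterpart of theirs. Their guarantee concerns the trajectory of one algorithm, whose coordinate statistics are controlled by design. Ours concerns every feasible point.

### 2.2 Our contributions

We keep the form of (2) and replace its quadratic shift:

$$\textbf{corrected energy:}\qquad U(x)=\beta H(x)+\frac1n\sum_{i=1}^nb(q(x),x_i),\tag{3}$$

$$\textbf{corrected CLuP objective:}\qquad f(x)=-t_0\sqrt{q(x)}-\log U(x)-\overline{\log(1-x^2)}.\tag{4}$$

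The domain of $f$ is $\{x\in(-1,1)^n:U(x)>0\}$. The constant $\beta$ and the bivariate function $b$ depend only on the model, $\alpha$, and the accuracy $\varepsilon$.

- For +Hop and SK, whp $U$ is benign towards $S(H_{\max}-\varepsilon,\varepsilon)$. Every local minimum of $f$ lies in this set, for all $t_0\ge0$ (Theorem 1).
- In these two models, plain gradient ascent on $U$ reaches that set from almost every start with $U>0$. With a bounded number of Gaussian kicks, $O(n^2)$ operations suffice at fixed $\varepsilon$ (Theorem 2).
- For −Hop we find the exact threshold for benign landscapes, using a more general correction than (3). For small $\alpha$ it lies strictly below $H_{\max}$ (Theorem 3).

The main step is a rigidity estimate (Proposition 5). If two coordinate statistics of $x$ deviate by $\Delta$ from their ideal values, the untilted corrected energy is at least $c\Delta^2$ below its maximum. The spectral edge of its Hessian drops by at most $C\Delta^2$. Loss of curvature is therefore bounded *linearly* by loss of energy, and an arbitrarily small tilt $\delta_0e^{Kq}$ removes all traps.

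## 3 Connecting CLuP landscapes and the Parisi equation

### 3.1 Uphill directions

Write $A_I$ for a principal submatrix. For the GOE, control that is uniform over diagonal shifts appears in [17].

**Lemma 1.** *In each of the three models, for all $L,\varepsilon>0$ there is $\delta>0$ such that whp the following holds. For all $I\subset\{1,\dots,n\}$, all $d\in[-L,L]^I$, and all $\sigma\in[0,L]^n$ supported on $I$ with $\overline{\sigma^2}\ge\varepsilon$, the matrix $A_I-\operatorname{diag}d$ has at least $\delta n$ eigenvalues above $\lambda_*-\varepsilon$, where*

$$\lambda_*=\big(e(\overline\sigma,\overline{\sigma^2})-\overline{d\sigma^2}\big)\big/\,\overline{\sigma^2}.$$

*Proof.* For Lipschitz $\varphi$, the statistic $n^{-1}\operatorname{tr}\varphi(A_I-\operatorname{diag}d)$ is $O(1/n)$-Lipschitz in the underlying standard normals, on the convex set $\|A\|\le C$. On that set, fixed deviations have probability at most $e^{-cn^2}$. Rounding $d$ to mesh $1/n$ leaves $e^{O(n\log n)}$ pairs $(I,d)$. So whp all these statistics are simultaneously within $o(1)$ of their medians.

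Absorb $\lambda_*$ into $d$ and take for $\varphi$ a ramp starting at $-\varepsilon$. By compactness, it suffices to consider deterministic sequences with $n^{-1}\sum_{i\in I}\delta_{(d_i,\sigma_i)}\to\nu$, and to show that the limiting spectrum has right edge at least $\lambda_*$.

By [23], the Cauchy transform of the limit, normalized by $n$, satisfies

$$g(\lambda)=\int g_d(\lambda)\,d\nu,\qquad g_d(\lambda)=\frac1{\lambda+d-R(g(\lambda))},\qquad\operatorname{Im}\lambda>0.$$

Each $g_d$ is the Cauchy transform of a probability measure, and these measures integrate to the limiting spectral measure. Thus for real $\lambda$ beyond the edge, $0<g_d<\infty$ for $\nu$-almost every $d$. In particular $R(g)$ is finite there, so in the +Hop case $g<1$ by continuity from infinity.

Put $u=\int\sigma\,d\nu$ and $v=\int\sigma^2d\nu$. Two applications of Cauchy–Schwarz give

$$\lambda v+\int d\,\sigma^2\,d\nu=\int\frac{\sigma^2}{g_d}\,d\nu+vR(g)\ge\frac{u^2}g+vR(g)\ge e(u,v).$$

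Hence $\lambda\ge\lambda_*$. ∎

### 3.2 The order parameter

Let $\mu$ be a probability measure on $[0,\rho]$, and put $\zeta(t)=\mu[0,t]$. With $W$ a Brownian motion, define

$$\Phi_t+\tfrac12(\Phi_{hh}+\zeta\Phi_h^2)=0,\qquad\Phi(\rho,h)=\log\cosh h-\rho/2,$$

$$dX_t=\zeta\Phi_h\,dt+dW_t,\quad X_0=0,\qquad\Gamma(t)=\mathbb E\Phi_h(t,X_t)^2,\qquad z(t)=\mathbb E\Phi_{hh}(t,X_t).$$

Enlarging $\rho$ changes none of these objects. Write $\mathcal L=\partial_t+\frac12\partial_h^2+\zeta\Phi_h\partial_h$. We use the following facts, valid for arbitrary $\mu$.

**(F1)** ([22]; [13, §2].) The function $\Phi$ is even in $h$, with $|\Phi_h|<1$ and $0<\Phi_{hh}\le1$. Its $h$-derivatives are bounded and depend continuously on $\mu$. The map $\zeta\mapsto\Phi_h$ is Lipschitz from $L^1$ to $L^\infty$. The first variation of $\Phi(0,0)$ is $\frac12\int\Gamma\,\delta\zeta\,dt$. Moreover $\Gamma'=\mathbb E\Phi_{hh}^2$ and, almost everywhere,

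$$z'=-\zeta\Gamma',\qquad\Gamma''=\mathbb E[\Phi_{hhh}^2-2\zeta\Phi_{hh}^3].$$

The expectation of any polynomial in the $h$-derivatives has time derivative $P_0+\zeta P_1$, where $P_0,P_1$ are expectations of the same kind.

**(F2)** ([13, Prop. 3.1], extended to $\zeta(t)=0$ by continuity.) Let $w=-\Phi_{hhh}/(2\Phi_{hh})$. For $h\ge0$ we have $\zeta\Phi_h\le w\le1$ and $0\le w_h\le1$.

**(F3)** ([13, (1.15), Props. 4.1 and 5.1].) On an open interval where $\zeta$ is a positive constant, $X_t$ has density $e^{\zeta\Phi-V}$ with $V$ even and convex. Let $\mathbb E_*$ refer to this law tilted by $\Phi_{hh}^2$. Then $F:=\Gamma''/(2\Gamma')=\mathbb E_*[2w^2-\zeta\Phi_{hh}]$ satisfies

$$F'>F\,\mathbb E_*[w_h-\zeta\Phi_{hh}].$$

**Lemma 2.** *For +Hop and SK there are arbitrarily large $\beta$, and corresponding measures $\mu$ with support $[0,T]$, $T>0$, with the following properties. The function $\zeta$ is smooth on $[0,T)$, $\zeta(0)=0$, and $1-\Gamma(T)\le1/\beta$. On $[0,T]$,*

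$$z+\sqrt{\alpha\Gamma'}=1/\beta\quad(+\text{Hop}),\qquad\qquad\Gamma'=1/\beta^2\quad(\text{SK}).\tag{5}$$

*Proof.* For SK this is [13, Thm. 1.1 and Lemma 2.6], together with $1-\Gamma(T)=z(T)\le\sqrt{\Gamma'(T)}$. For +Hop we adapt the gap argument of that paper. Take $\rho>\max(1,\alpha)$, and let $\mu$ minimize the weakly continuous functional

$$\Phi(0,0)+\frac\alpha2\int_0^\rho\frac{dt}{r(t)},\qquad r(t)=\frac\alpha2+\int_t^\rho\zeta.$$

Put $Q(t)=\int_0^t\alpha r^{-2}$. By the first variation, every point of the support minimizes $s\mapsto\int_s^\rho(\Gamma-Q)$. Since

$$Q(\rho)\ge\max\{2-\alpha/r(0),\ \alpha\rho/r(0)^2\}>1>\Gamma(\rho),$$

the point $\rho$ is not in the support. As $\Gamma(0)=Q(0)=0$, we get $\Gamma=Q$ and $\Gamma'\le Q'$ on the whole support.

If the smallest support point were $s>0$, then $\Gamma-Q$ would be strictly convex on $[0,s]$ and zero at both ends. This contradicts $\Gamma'(s)\le Q'(s)$. So $0$ is in the support.

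Next consider a gap between two support points. Set $Y=(\Gamma')^{-1/2}$. The function $(Q')^{-1/2}=r/\sqrt\alpha$ is affine and strictly decreasing on the gap. The difference $Y-r/\sqrt\alpha$ is nonnegative at both ends. It is nonpositive somewhere inside, because $\Gamma'-Q'$ integrates to zero. So it has an interior minimum, at which

$$Y'=-FY<0,\qquad Y''=(F^2-F')Y\ge0.$$

On the other hand, integration by parts and (F2) give

$$\mathbb E_*[w_h-\zeta\Phi_{hh}]-F=\mathbb E_*[w_h-2w^2]=\mathbb E_*[w(V_h-\zeta\Phi_h+2w)]\ge0.$$

Since $F>0$, (F3) yields $F'>F^2$, a contradiction.

The support is therefore an interval $[0,T]$. If $T=0$, then $1=\Gamma'(0)\le\alpha/(\alpha/2+\rho)^2$, which is false. Differentiating $\Gamma=Q$ twice gives, on $[0,T)$,

$$\zeta=\frac{\mathbb E\Phi_{hhh}^2}{2\mathbb E\Phi_{hh}^3+2\alpha r^{-3}}.$$

So $\zeta$ is continuous, vanishes at $0$, and is smooth by induction using (F1).

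The function $z+\alpha/r$ has derivative zero on $[0,T]$. Call its value $1/\beta$. This gives (5) and $1-\Gamma(T)=z(T)\le1/\beta$. Finally, $Q(T)\le1$ implies $\rho=T+(\rho-T)\le r(0)^2/\alpha+r(0)$. Since $z(0)=\sqrt{\Gamma'(0)}$, we obtain $\beta=r(0)/(\alpha+\sqrt\alpha)\to\infty$ as $\rho\to\infty$. ∎

Let $\tau:[0,1]\to[0,\rho]$ be the quantile function of a measure, and write $\ell(\tau)=\Phi(0,0)$. Concavity of $\ell$ is due to [9]. We need a quantitative form. The monotonicity in $\zeta$ used below goes back to [24].

**Lemma 3.** *There is $c(\rho)>0$ such that, for nondecreasing $\tau,\tau':[0,1]\to[0,\rho]$,*

$$\ell(\tau')\le\ell(\tau)-\frac12\int_0^1(\Gamma_\tau\circ\tau)\,(\tau'-\tau)-c(\rho)\|\tau'-\tau\|_2^2.$$

*Proof.* By continuity, consider step paths with values $0<\tau_1<\dots<\tau_k$ on fixed intervals of lengths $a_i$. With $\Gamma_i=\Gamma(\tau_i)$, we have $\partial_i\ell=-a_i\Gamma_i/2$. So $M_{ij}=a_i\partial_j\Gamma_i$ is symmetric, and

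$$v^TMv=\sum_iv_i^2\sum_jM_{ij}-\sum_{i<j}M_{ij}(v_i-v_j)^2.$$

It suffices to prove that $M_{ij}\le0$ for $i\ne j$, and that $\sum_j\partial_j\Gamma_i\ge c$.

Increasing $\tau_j$ decreases $\zeta$. On $h\ge0$ we have $\mathcal L\Phi_h=0$, $\Phi_h(t,0)=0$ and $\Phi_h\Phi_{hh}\ge0$. By the maximum principle, $\Phi_h$ decreases there. The drift of $|X|$ then decreases, so $|X_t|$ decreases stochastically. Hence $\Gamma_i$ decreases for $i\neq j$.

A common shift of all the $\tau_j$ prepends an interval on which $\zeta=0$. Therefore $\sum_j\partial_j\Gamma_i=\frac12\Psi_{hh}(0,0)$, where

$$\Psi(t,h)=\mathbb E[\Phi_h(\tau_i,X_{\tau_i})^2\mid X_t=h].$$

We have $(\mathcal L+\zeta\Phi_{hh})\Psi_h=0$ and $\Psi_h(t,0)=0$. By (F2), $w\Phi_{hh}\le h\Phi_{hh}\le\Phi_h$ for $h\ge0$. Thus

$$(\mathcal L+\zeta\Phi_{hh})(\Phi_h\Phi_{hh})=-2w\Phi_{hh}^2\ge-2\Phi_h\Phi_{hh}.$$

Comparison gives $\Psi_h\ge2e^{-2\rho}\Phi_h\Phi_{hh}$ on $h\ge0$. Hence $\Psi_{hh}(0,0)\ge2e^{-2\rho}\Phi_{hh}(0,0)^2$.

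Finally, $\Phi_{hh}(0,\cdot)$ is largest at $0$, and $\Phi(0,h)-\Phi(0,0)\ge|h|-1-\rho$. Taking $h=\rho+2$ gives $\Phi_{hh}(0,0)\ge2(\rho+2)^{-2}$. ∎

### 3.3 Rigidity of nearly optimal soft configurations

We first need an upper bound for the bilinear process $y^TGx$. Let $\mathcal X\subset\{x\in\mathbb R^n:\|x\|^2=nq\}$ and $\mathcal Y\subset\{y\in\mathbb R^m:\|y\|^2=n\varrho\}$ be finite, with $q,\varrho>0$ fixed. Let $\mathcal F:\mathcal X\to\mathbb R$ be deterministic. Fix

$$0=\gamma_0<\dots<\gamma_k<\gamma_{k+1}=B,\qquad0=p_0\le\dots\le p_k\le q.$$

Let $(v_a)$ be a Ruelle cascade with parameters $\gamma_1/B,\dots,\gamma_k/B$ [6]. For $0\le\tau_0\le\dots\le\tau_k$, let $Z_a\in\mathbb R^n$ and $Z'_a\in\mathbb R^m$ be independent Gaussian fields. Their coordinates are independent, with covariances $\tau_{a\wedge a'}$ and $p_{a\wedge a'}$ respectively. Set

$$\phi(s,\tau)=\frac1{Bn}\mathbb E\log\sum_{a,x,y}v_a\exp B\Big(\sqrt{\tfrac sn}\,y^TGx+\sqrt{1-s}\,y\cdot Z'_a+x\cdot Z_a+\mathcal F(x)\Big),$$

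$$\mathcal N(\tau)=\frac12\Big(Bq\tau_k-\sum_{j=0}^k(\gamma_{j+1}-\gamma_j)p_j\tau_j\Big).$$

**Lemma 4.** $\ \phi(1,0)\le\sup_\tau[\phi(0,\tau)-\mathcal N(\tau)]+B(q-p_k)\varrho/2+o(1)$.

*Proof.* We use Mourrat's contact point method [8]. Suppose the bound fails by $3\varepsilon\varrho$ along a subsequence. For two replicas write $R_x=x\cdot x'/n$, $R_y=y\cdot y'/n$ and $J=a\wedge a'$.

Add $n^{3/8}\sum_{l\ge1}2^{-l}\vartheta_lg_l(x,y,a)$ to the exponent, with $\vartheta_l\in[1,2]$. The $g_l$ are independent Gaussian fields whose covariances list all monomials in $(R_x/q,R_y/\varrho,J/k)$. This changes $\phi$ by $o(1)$. Maximize

$$\phi-\mathcal N(\tau)-\frac{sB(q-p_k)\varrho}2-\varepsilon\tau_k-2\varepsilon\varrho s-\frac{16}{Bn^{1/4}}\sum_l4^{-l}(\vartheta_l-\tfrac32)^2$$

over $s\in[0,1]$, $\tau$ and $\vartheta$. Since $|\partial_s\phi|\le C$, the assumed failure shows that a maximizer exists, with $s>0$ and $\tau_k\le C/\varepsilon$. Gaussian integration by parts gives $|\partial_{\vartheta_l}\phi|\le4^{1-l}/(Bn^{1/4})$, so $|\vartheta_l-\frac32|\le\frac18$.

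Let $\mathcal Z$ be the partition function and $\langle\cdot\rangle$ the Gibbs average. We use two standard consequences of cascade invariance [6, 8]. Under $\mathbb E\langle\cdot\rangle$, the event $J=j$ has probability $(\gamma_{j+1}-\gamma_j)/B$. Also $\mathbb E|\log\mathcal Z-\mathbb E\log\mathcal Z|=O(\sqrt n)$.

At the maximizer, second differences of $\mathbb E\log\mathcal Z$ in $\vartheta_l$ with step $\iota\le\frac14$ are at most $Cn^{3/4}\iota^2$. Letting $\iota\to0$ gives $\mathbb E\langle|g_l-\langle g_l\rangle|\rangle=O(1)$. Taking $\iota=n^{-1/8}$ and using convexity of $\log\mathcal Z$ gives $\mathbb E|\langle g_l\rangle-\mathbb E\langle g_l\rangle|=O(n^{1/4})$.

Both quantities are $o(n^{3/8})$. So every subsequential limit of the overlap arrays satisfies the joint Ghirlanda–Guerra identities. By positivity and synchronization [7], the limiting $R_x,R_y,J$ are nonnegative, nondecreasing functions of one common variable.

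Now use the first-order conditions at the maximizer. Raising all $\tau_j$ with $j\ge i$, and lowering $s$, give respectively

$$\mathbb E\langle(R_x-p_J)1_{J\ge i}\rangle\ge-2\varepsilon/B,\qquad\mathbb E\langle R_y(R_x-p_J)\rangle\le-4\varepsilon\varrho/B.$$

In the limit, $R_x$ and $R_y$ have nonnegative covariance given $J$. Also $\mathbb E[R_y\mid J]$ is a nonnegative combination of the indicators $1_{J\ge i}$, with total weight at most $\varrho$. The first inequality then gives $\mathbb E[R_y(R_x-p_J)]\ge-2\varepsilon\varrho/B$, contradicting the second. ∎

Fix $\beta,\mu$ from Lemma 2. Put $r=\sqrt{\alpha/\Gamma'}$ for +Hop and $r=\beta^2z$ for SK. For $t\le T$ and $|x|\le1$, define

$$\Lambda(t,x)=\inf_h[\Phi(t,h)-hx],\qquad\chi(t,\Phi_h(t,h))=\Phi_{hh}(t,h),\qquad\chi(t,\pm1)=0.$$

Both functions are continuous, and they are smooth for $t<T$, $|x|<1$. By Legendre duality and (F2),

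$$\Lambda_{xx}=-1/\chi\le-1,\quad\Lambda_t=-\tfrac12(\chi+\zeta x^2),\quad|\chi_x|\le2,\quad\chi\le2(1-|x|).\tag{6}$$

The untilted potential and energy are

$$b_0(\Gamma(t),x)=\Lambda(t,x)-\Phi(0,0)+\frac12\int_0^t(z+\zeta\Gamma-r\Gamma'),\qquad U_0(x)=\beta H(x)+\overline{b_0(q(x),x)}.$$

Note that $U_0(0)=0$. For a vector $x$ with $q(x)=\Gamma(t)$, put

$$\Delta(x)^2=\big(\overline{\chi(t,x)}-z(t)\big)^2+\big(\overline{\chi(t,x)^2}-\Gamma'(t)\big)^2.$$

**Proposition 5.** *Consider +Hop or SK, and fix $T_1<T$. There is $c>0$ such that, for every $\varepsilon_1>0$, whp*

$$U_0(x)\le-c\,\Delta(x)^2+\varepsilon_1\qquad\text{for all }x\in[-1,1]^n\text{ with }q(x)\le\Gamma(T_1).$$

*Proof.* Fix $t\in(0,T_1]$ and $|\theta|\le1$. Let $(g,g_*)$ be either $(\chi(t,\cdot),z(t))$ or $(\chi(t,\cdot)^2,\Gamma'(t))$. We show that whp

$$\max_{x\in[-1,1]^n,\ q(x)=\Gamma(t)}\big[U_0(x)+\theta(\overline{g(x)}-g_*)\big]\le C\theta^2+o(1),\tag{7}$$

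with $C\ge1$ independent of $t$ and $\theta$. All terms are uniformly continuous in $\theta$ and in the norm $\|x\|/\sqrt n$. Finite grids and rescaling of $x$ therefore make (7) uniform in $t$ and $\theta$. Choosing $\theta=(\overline{g(x)}-g_*)/(2C)$ then proves the proposition.

*Step 1: interpolation for +Hop.* We have

$$n\beta H(x)=\max_y\big[y^TGx/\sqrt n-\|y\|^2/(2\beta)\big].$$

At an arbitrarily small cost, restrict $\varrho=\|y\|^2/n$ to a finite grid, and restrict $x,y$ to nets of size $e^{O(n)}$ on their constraint sets. By Gaussian concentration it suffices to bound the expected maximum for each $\varrho$.

Put $q=\Gamma(t)$, $\gamma=\zeta(t)$ and $t_j=jt/k$. Apply Lemma 4 with $B$ large, $\mathcal F(x)=\sum_i[\Lambda(t,x_i)+\theta g(x_i)]$, and

$$\gamma_j=\zeta(t_j)\ \ (j\le k),\qquad p_j=\Gamma(t_j)\ \ (j<k),\qquad p_k=q-\frac{z(t)}{B-\gamma}.$$

In $\phi(0,\tau)$, replace the sums over $x,y$ by maxima, at a cost $O(1/B)$. The cascade formula applies the operations $\gamma_j^{-1}\log\mathbb E\exp(\gamma_j\,\cdot)$ successively, and these are additive over independent coordinates. We send $n$, then $B$, then $k$ to infinity.

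*Step 2: the $y$ coordinates.* Put $\lambda_k=1/\beta-B(q-p_k)$, which is positive for large $B$ by (5). Use

$$y\cdot Z'\le\|Z'\|^2/(2\lambda_k)+n\varrho\lambda_k/2.$$

All terms containing $\varrho$ cancel. With $\lambda_{j-1}=\lambda_j-\gamma_j(p_j-p_{j-1})$, the Gaussian integrals contribute

$$\alpha\sum_{j=1}^k\frac1{2\gamma_j}\log\frac{\lambda_j}{\lambda_{j-1}}\ \longrightarrow\ \frac\alpha2\int_0^t\frac{\Gamma'}{1/\beta-z}=\frac12\int_0^tr\Gamma'.\tag{8}$$

Here $z'=-\zeta\Gamma'$ shows that $\lambda_j$ approaches $1/\beta-z(t_j)>0$ uniformly in $j$.

*Step 3: the $x$ coordinates.* By (6), $\Lambda(t,\cdot)$ is 1-strongly concave and $g$ is 4-Lipschitz. With $\hat g(h)=g(\Phi_h(t,h))$, this gives

$$\max_{|x|\le1}[hx+\Lambda(t,x)+\theta g(x)]\le\Phi(t,h)+\theta\hat g(h)+8\theta^2.$$

Let $\tau^*$ be the quantile function of $\mu$, and let $p^*=\Gamma\circ\tau^*$. Extend $(\tau_j)$ to a path on $[0,1]$ by

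$$\tilde\tau=\tau_j\ \text{ on }[\gamma_j,\gamma_{j+1})\ \ (j<k),\qquad\tilde\tau=\tau^*+\tau_k-t\ \text{ on }[\gamma,1].$$

Let $\tilde X$ be the diffusion of this path. The recursion with terminal condition $\Phi(t,\cdot)$ has value $\ell(\tilde\tau)+(\tau_k-t)/2$.

Adding $\theta\hat g$ raises this value by at most

$$\log\mathbb Ee^{\theta\hat g(\tilde X_{\tau_k})}\le\theta\,\mathbb E\hat g(\tilde X_{\tau_k})+\theta^2.$$

Indeed, since $\gamma_j\le1$ for $j\le k$, the exponential of the difference of the two solutions is a submartingale along $\tilde X$.

From $d(z+\zeta\Gamma)=\Gamma\,d\zeta$ and $z(T)+\Gamma(T)=1$, we obtain

$$z(t)+\gamma q=1-\int_\gamma^1p^*,\qquad t(z(t)+\gamma q)-\int_0^\gamma p^*\tau^*=\int_0^t(z+\zeta\Gamma).$$

Also $2\mathcal N(\tau)\ge\tau_k(z(t)+\gamma q)-\int_0^\gamma p^*\tilde\tau$, because $p_j\le p^*$ on $[\gamma_j,\gamma_{j+1})$ for $j<k$. So the $x$ contribution minus $\mathcal N(\tau)$ is at most

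$$\Big[\ell(\tilde\tau)+\frac12\int_0^1p^*(\tilde\tau-\tau^*)\Big]-\frac12\int_0^t(z+\zeta\Gamma)+\theta\,\mathbb E\hat g(\tilde X_{\tau_k})+9\theta^2.\tag{9}$$

Let $d=\min(1,\|\tilde\tau-\tau^*\|_2)$. We have $|\tau_k-t|\le C\|\tilde\tau-\tau^*\|_2$, since $\gamma\le\zeta(T_1)<1$. In particular, the part of the segment from $\tau^*$ to $\tilde\tau$ within distance one of $\tau^*$ consists of uniformly bounded paths. Lemma 3 on that part, and concavity beyond it, bound the bracket in (9) by $\Phi(0,0)-cd^2$.

Next, $|\mathbb E\hat g(\tilde X_{\tau_k})-g_*|\le Cd$. This is trivial if $d=1$. Otherwise, (F1) and Gronwall's inequality give $\sup|\tilde X-X|\le Cd$ for a common Brownian motion. Itô's formula bounds the effect of changing the time from $\tau_k$ to $t$.

Since $C|\theta|d-cd^2\le C'\theta^2$, expression (9) is at most

$$\Phi(0,0)-\frac12\int_0^t(z+\zeta\Gamma)+\theta g_*+C\theta^2,$$

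uniformly in $\tau$. Adding (8) proves (7) for +Hop.

*Step 4: SK.* Replace Lemma 4 by Guerra's interpolation [4], which applies to any finite set of constant norm. Take $\tau_j=t_j$ and $p_j=\Gamma(t_j)$ for all $j\le k$. The resulting bound is the recursion of Step 3 minus $\frac{\beta^2}4\sum_j\gamma_j(p_j^2-p_{j-1}^2)$. Its limit is at most

$$\Phi(0,0)+\theta g_*+9\theta^2-\frac12\int_0^t\zeta\Gamma.$$

This is (7), because $r\Gamma'=z$. ∎

### 3.4 Absence of spurious local minima

**Theorem 1.** *Consider +Hop with any $\alpha>0$, or SK, and let $\varepsilon>0$. There are $\beta,L,\delta>0$ and a semi-algebraic $C^3$ function $b:\mathbb R^2\to\mathbb R$, all independent of $n$ and $A$, such that whp:*

1. *The corrected energy (3) is $(L,\delta)$-benign towards $S(H_{\max}-\varepsilon,\varepsilon)$.*
2. *For every $t_0\ge0$, every local minimum of the objective (4) lies in $S(H_{\max}-\varepsilon,\varepsilon)$.*

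*Proof.* We choose constants in the order $\beta,K,\delta_0,\eta,M$. Here $\beta,K,M$ are large, while $\delta_0e^K$ and $\eta$ are small.

*Construction.* Choose $T_0<T_1<T$ close to $T$, and put $q_j=\Gamma(T_j)$. We can arrange that $q_0\ge1-2/\beta$. We can also arrange that $b_0$ oscillates by at most $1$ on $[q_0,q_1]\times[-1,1]$, because $\Lambda(T,\cdot)$ has oscillation $\log2$.

Let $\psi\le q_1$ be smooth and nondecreasing, and equal to the identity near $[0,q_0]$. Let $\varpi$ be smooth and nondecreasing, equal to the identity on $[-1+\eta,1-\eta]$, with range in a compact subset of $(-1,1)$. Consider

$$b_0(\psi(q),\varpi(x))+\delta_0e^{K\psi(q)}.$$

Approximate this function within $\eta$ in $C^2([0,2]\times[-2,2])$ by a compactly supported, piecewise polynomial $C^3$ function $b_1$. Finally set

$$b(q,x)=b_1(q,x)-M\mathsf p(x),\qquad\mathsf p(x)=\frac{(|x|-1)_+^4}{1+(|x|-1)_+^2}.$$

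Direct differentiation gives

$$D(x)=\beta A+\operatorname{diag}(b_{xx})+2\overline{b_q}\,\mathrm{Id}+(\text{a matrix of rank}\le2\text{ and bounded norm}).\tag{10}$$

Conditions (B1) and (B2) follow for large $M$. We now examine points $x\in[-1,1]^n$ with $U(x)\ge-\delta_0$.

*Case 1: $q(x)\ge q_0$.* Let $b_*=b_0(q_0,0)$. The oscillation bound gives $\beta H(x)\ge-b_*-2$. Proposition 5, applied to $\sqrt{q_0}$ times a ground state, gives $\beta q_0H_{\max}\le-b_*+2$. Moreover $\|x-\operatorname{sign}x\|^2\le(1-q_0)n\le2n/\beta$. Consequently

$$H(\operatorname{sign}x)\ge H_{\max}-C/\sqrt\beta,$$

where $C$ depends only on the bound on $\|A\|$. Our choice of $\beta$ ensures $x\in S(H_{\max}-\varepsilon,\varepsilon/2)$.

*Case 2: $q(x)=\Gamma(t)\le q_0$.* Put $\omega=\delta_0e^{Kq(x)}$, $\chi_i=\chi(t,x_i)$, $u=\overline\chi$ and $v=\overline{\chi^2}$. For small $\eta$ we have $|U-U_0-\omega|\le\delta_0/2$. Proposition 5 with $\varepsilon_1=\delta_0/2$ yields

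$$c\,\Delta(x)^2\le3\omega,\qquad U(x)\le2\omega.\tag{11}$$

In particular $v\ge\Gamma'(t)/2$. Let $I=\{i:|x_i|\le1-\eta\}$. By (6),

$$b_{xx}(q,x_i)=-\frac1{\chi_i}+O(\eta)\quad(i\in I),\qquad2\overline{b_q}=-r-\frac{u-z}{\Gamma'}+2K\omega+O(\eta).$$

Apply Lemma 1, rescaled by $\beta$, with

$$\sigma_i=\chi_i1_{i\in I},\qquad d_i=\frac1{\chi_i}+\frac{8\omega}{(1-x_i^2)^2}.$$

By (6), $\overline\sigma=u+O(\eta)$, $\overline{\sigma^2}=v+O(\eta)$ and $\overline{d\sigma^2}\le u+32\omega$. Hence the $I\times I$ block of

$$D(x)-\operatorname{diag}\big(8\omega(1-x_i^2)^{-2}\big)\tag{12}$$

has linearly many eigenvalues above

$$\frac{\Theta(u,v)-32\omega}v+2K\omega-O(\eta),\qquad\Theta(u,v)=\beta e(u,v)-u-v\Big(r+\frac{u-z}{\Gamma'}\Big).$$

The function $\Theta$ and its gradient vanish at $(z,\Gamma')$. For +Hop, (5) gives at that point

$$\Theta=\frac1\beta-z-\sqrt{\alpha\Gamma'}=0,\qquad\Theta_u=2-1-1=0,\qquad\Theta_v=\sqrt{\alpha/\Gamma'}-r=0.$$

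For SK, $\Theta=-u(1-\beta\sqrt v)^2$.

Thus $\Theta\ge-C\Delta^2$. By (11), the eigenvalue bound is at least $(2K-C)\omega-O(\eta)$, with $C$ independent of $K$ and $\delta_0$. Take $K=C+1$. For small $\eta$, the block of (12) has at least $\delta n$ eigenvalues $\ge\delta_0$, for some $\delta>0$. The same then holds for the block of $D(x)$, and for $D(x)$ itself by interlacing.

*Proof of part 1.* Let $x\in\mathbb R^n$ satisfy $U(x)>0$, and let $x'$ be its projection onto the cube. The penalty forces $\|x-x'\|/\sqrt n\to0$ uniformly as $M\to\infty$. So $U(x')\ge-\delta_0$.

If $x'$ is in Case 1, then $x\in S(H_{\max}-\varepsilon,\varepsilon)$, since $x$ and $x'$ have the same signs. If $x'$ is in Case 2, then $x_i=x_i'$ on its set $I$. By (10), the $I\times I$ blocks of $D(x)$ and $D(x')$ agree up to rank four and a term of norm at most $\delta_0/2$. This proves (B3), after decreasing $\delta$.

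*Proof of part 2.* Let $x$ be a point of the domain that falls in Case 2. The last two terms of (4) have Hessian, multiplied by $n$, equal to

$$-\frac1U\Big[D-U\operatorname{diag}\frac{2(1+x_i^2)}{(1-x_i^2)^2}\Big]+(\text{rank one}).$$

Since $U\le2\omega$, the bracket dominates (12). So this Hessian has a negative eigenvalue. The remaining term $-t_0\sqrt q$ is concave, and therefore $x$ is not a local minimum. ∎

### 3.5 Practical relevance

Let $\mathcal T(x)=x+\frac n{2L}\nabla U(x)$ be a gradient step. A *round* maps $x$ to $\mathcal T^N(x+\varsigma\xi)$, where $\xi$ is a fresh standard Gaussian vector.

**Theorem 2.**

1. *For $U$ from Theorem 1, whp the iterates of $\mathcal T$ converge to a point of $S(H_{\max}-\varepsilon,\varepsilon)$ from Lebesgue-almost every start with $U>0$.*
2. *Given $L,\delta$, there are $N,N',\varsigma$ with the following property. If $U$ is $(L,\delta)$-benign towards a Borel set $S\not\ni0$, then with probability $1-o(1)$ one of the first $N'$ rounds from the origin ends in $S$.*

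For (3), a step costs one matrix–vector product and $O(n)$ scalar operations. So for +Hop and SK, keeping the best rounded endpoint solves (1) within $\varepsilon$ whp in $O(n^2)$ operations.

*Proof.* By (B2),

$$U(\mathcal Tx)-U(x)\ge L\|\mathcal Tx-x\|^2/n.\tag{13}$$

By (B1) the iterates stay bounded. Bounded gradient iterates of a semi-algebraic function with Lipschitz gradient converge to a critical point [25]. The starts that converge to a critical point with a positive Hessian eigenvalue form a null set [26]. Condition (B3) now proves part 1.

For part 2, fix $x\notin S$ with $U(x)>0$. Let $P$ project onto the eigenspaces of $D(x)$ with eigenvalues $\ge\delta$. Put

$$y_j=\mathcal T^j(x+\varsigma\xi),\qquad\Xi=\max_{j\le N}\|y_j-x\|/\sqrt n.$$

As a function of $\xi$, the variable $\Xi$ is $O(n^{-1/2})$-Lipschitz, so it concentrates. By (B2) and the chain rule,

$$\big\|\nabla\mathcal T^N(y_0)-(\mathrm{Id}+D(x)/2L)^N\big\|_F\le C_N(1+\sqrt n\,\Xi).$$

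Gaussian integration by parts gives

$$\mathbb E\Xi+o(1)\ge\frac1n\mathbb E[P\xi\cdot(y_N-x)]=\frac\varsigma n\mathbb E\operatorname{tr}\big(P\nabla\mathcal T^N(y_0)\big)\ge\varsigma\Big(\delta\big(1+\tfrac\delta{2L}\big)^N-C_N\mathbb E\Xi\Big)-o(1).$$

Choose $N$ with $\delta(1+\delta/2L)^N\ge2+2\sqrt{2N}$, and take $\varsigma=1/C_N$. Then $\Xi\ge\varsigma(1+\sqrt{2N})-o(1)$ whp. By (13) and Cauchy–Schwarz, $U(y_N)-U(y_0)\ge2L\varsigma^2-o(1)$.

Inequality (13) and $U\le L$ give $\|\nabla U(x)\|=O(n^{-1/2})$. Hence $U(y_0)\ge U(x)-L\varsigma^2/2-o(1)$ whp. So each round started outside $S$ gains at least $L\varsigma^2$, with probability tending to one uniformly in $x$. As $U\le L$, any $N'>\varsigma^{-2}$ works. ∎

## 4 The −Hop landscape threshold

In this section $A=-G^TG/n$. Define

$$E_-(\alpha)=\lim_{\eta\downarrow0}\ \sup\Big\{\frac12\int_0^1e(\mathbb E\sigma_t,\mathbb E\sigma_t^2)\,dt\ :\ \mathbb E\Big(\Big|\int_0^1\sigma_t\,dW_t\Big|-1\Big)^2\le\eta\Big\}.\tag{14}$$

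The supremum is over bounded, nonnegative, progressively measurable $\sigma$, in any filtration for which $W$ is a Brownian motion. Control problems of this type come from [16, 21]. Part 2 below is a landscape counterpart of the branching obstruction in [20].

**Theorem 3.** *Consider −Hop with $\alpha>0$, and let $\varepsilon>0$.*

1. *There are $L,\delta>0$ and deterministic permutation-invariant functions $V_n$ such that whp $H+V_n$ is $(L,\delta)$-benign towards $S(E_--\varepsilon,\varepsilon)$.*
2. *There is $\varepsilon'>0$ such that, for all fixed $L,\delta>0$, whp no function is $(L,\delta)$-benign towards $S(E_-+\varepsilon,\varepsilon')$. The function may depend arbitrarily on $G$.*
3. *For all sufficiently small $\alpha$, whp $E_-\le-\alpha^3/2048<-e^{-c/\alpha}\le H_{\max}$, where $c>0$ is absolute.*

*Proof of part 1.* We first make a nearly optimal control smooth and Markov. Add a small constant to $\sigma$. By Gyöngy's theorem [27], the coefficient $\mathbb E[\sigma_t^2\mid\int_0^t\sigma\,dW=x]^{1/2}$ defines a diffusion with the same marginals. This replacement preserves $\mathbb E\sigma_t^2$ and can only increase $\mathbb E\sigma_t$, so the value does not decrease.

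In dimension one, uniqueness in law and Krylov's estimate hold for measurable coefficients bounded above and away from zero [28, §7.3]. Mollifying the coefficient therefore changes the value and the terminal error arbitrarily little.

After a deterministic time change, we have $dY=\sigma(t,Y)dW$ on $[0,Q]$ with $Y_0=0$. The coefficient $\sigma$ is smooth, bounded, bounded away from zero, and has bounded derivatives. Put $u(t)=\mathbb E\sigma(t,Y_t)$ and $\mathcal E(t)=\frac12\int_0^te(u,1)$. For any prescribed $\eta>0$ we can arrange

$$\mathbb E\sigma(t,Y_t)^2=1,\qquad\mathbb E(|Y_Q|-1)^2\le\eta,\qquad\mathcal E(Q)\ge E_--\eta.\tag{15}$$

In particular $Q=\mathbb EY_Q^2=1+O(\sqrt\eta)$.

Let $P_{t,s}$ be the transition operators of $Y$, and let $g(x)=2x^2/(1+x^2)\le|x|$. Define

$$\Pi(t,x)=\sum_{j=1}^2\int_t^Q\Big(\overline{P_{t,s}[\sigma(s,\cdot)^j](x)}-\mathbb E\sigma(s,Y_s)^j\Big)^2ds+\Big(\overline{P_{t,Q}g(x)}-\mathbb Eg(Y_Q)\Big)^2.$$

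Let $\psi\le Q$ be smooth and nondecreasing, equal to the identity on $[0,Q-\eta]$, and constant beyond $Q$. With $t=\psi(q(x))$ and $k=Ke^{-C_0t}$, set

$$U(x)=H(x)-\mathcal E(t)-k\Pi(t,x)+\eta(1+t)-M\mathsf p\big(\sqrt{q(x)/Q}\big).$$

Since $\Pi(0,0)=0$, condition (B1) holds. The functions averaged in $\Pi$ have bounded derivatives, which gives (B2).

Suppose $q(x)\le Q-\eta$. Up to a matrix of bounded Frobenius norm, $n\nabla_x^2\Pi=\operatorname{diag}\pi$. Here $\pi$ collects the terms in which both derivatives fall on one averaged function, so $|\pi_i|\le C\sqrt\Pi$.

Put $\sigma_i=\sigma(t,x_i)$, $v=\overline{\sigma^2}$ and $\Delta^2=(\overline\sigma-u(t))^2+(v-1)^2$. The backward equation gives

$$\Pi_t+\tfrac12\overline{\sigma^2\pi}=-\Delta^2.$$

Up to bounded Frobenius norm, $D=A-\operatorname{diag}d$, where

$$-d_i=-e(u,1)+2\eta+2C_0k\Pi-2k\Pi_t-k\pi_i.$$

The quantity $\lambda_*$ of Lemma 1 therefore satisfies

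$$\begin{aligned}\lambda_*&=\frac{e(\overline\sigma,v)}v-e(u,1)+2\eta+2k(\Delta^2+C_0\Pi)+k\frac{v-1}v\,\overline{\sigma^2\pi}\\&\ge2\eta+2k(\Delta^2+C_0\Pi)-C_1\Delta-C_1k\Delta\sqrt\Pi,\end{aligned}$$

with $C_1$ independent of $K$ and $C_0$. Take $C_0=C_1^2$ and then $K$ large. This gives $\lambda_*\ge2\eta-C_1^2/(4k)\ge\eta$. A matrix of bounded Frobenius norm has only $O(1)$ singular values above $\eta/4$. So Lemma 1 yields (B3) at these points.

Suppose instead that $q(x)>Q-\eta$ and $U(x)>0$. Then $H(x)\ge E_--O(\eta)$. Since $H\le0$, large $K$ and $M$ force $\Pi\le\eta$ and $q(x)\le Q+\eta$. We have $\mathbb Eg(Y_Q)\ge1-O(\sqrt\eta)$. Moving the cutoff of $\psi$ from $Q-\eta$ closer to $Q$, if necessary, also ensures $|P_{t,Q}g-g|\le\eta$ beyond it; the preceding argument applies up to the new cutoff. Thus

$$\overline{(|x|-1)^2}\le q(x)+1-2\overline{g(x)}=O(\sqrt\eta).$$

For small $\eta$ this gives $x\in S(E_--\varepsilon,\varepsilon)$.

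*Proof of part 2.* We first claim that, for each fixed $C$, whp and uniformly over $0\preceq\Sigma\preceq C\,\mathrm{Id}$,

$$n^{-1}\operatorname{tr}(A\Sigma)\le e(\overline\sigma,\overline{\sigma^2})+o(1),\qquad\sigma_i=\sqrt{\Sigma_{ii}}.\tag{16}$$

Take a deterministic vector $s$ with entries bounded above and away from zero. For a standard Gaussian $\xi$ we have $|\xi\cdot x|^2\le(\sum_is_i\xi_i^2)(\sum_ix_i^2/s_i)$. Gordon's min–max inequality [29] therefore gives, whp,

$$\min_{\|x\|=1}\Big[\frac{\|Gx\|}{\sqrt n}+\Big(\overline s\sum_i\frac{x_i^2}{s_i}\Big)^{1/2}\Big]\ge\sqrt\alpha-o(1).$$

For fixed $\kappa\in(0,1)$ it follows that

$$-A/\kappa+\overline s\operatorname{diag}(1/s)/(1-\kappa)-\alpha\,\mathrm{Id}\succeq-o(1).$$

By the concentration argument of Lemma 1, the negative part of this matrix has trace $o(n)$ simultaneously for all such $s$. Pair it with $\Sigma$, taking $s=\sigma+\eta$. We obtain

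$$\alpha\overline{\sigma^2}\le\frac{-n^{-1}\operatorname{tr}(A\Sigma)}\kappa+\frac{(\overline\sigma+\eta)^2}{1-\kappa}+o(1).$$

Optimizing over a fine grid of $\kappa$ and letting $\eta\to0$ proves (16).

Fix $G$ for which (16) holds. Suppose $U$ is benign towards $S=S(E,\varepsilon')$. For a large integer $k_0$, run the martingale

$$x^0=0,\qquad x^{k+1}=x^k+\Sigma_k^{1/2}\xi_k,\qquad\Sigma_k=\frac{n\,P_k}{k_0\operatorname{rank}P_k},$$

with independent standard Gaussian vectors $\xi_k$. If $x^k\notin S$ and $U(x^k)>0$, then $P_k$ projects onto the eigenspaces of $D(x^k)$ with eigenvalues $\ge\delta$. Otherwise $P_k=\mathrm{Id}$.

In the first case, Gaussian interpolation and (B2) show that the conditional mean gain in $U$ is

$$\frac1{2n}\int_0^1\mathbb E\operatorname{tr}\big[D(x^k+\sqrt s\,\Sigma_k^{1/2}\xi_k)\Sigma_k\big]ds\ge\frac\delta{2k_0}-\frac L{2\sqrt\delta\,k_0^{3/2}}-o(1)\ge\frac\delta{3k_0}.$$

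The gain concentrates by the Poincaré inequality. Since $U\le L$, the process whp hits $S$ within a bounded number of steps.

Over any bounded number of steps, whp $\|x^k-x^j\|^2/n=|k-j|/k_0+o(1)$. Points of $S$ have $q=1+O(\sqrt{\varepsilon'})$, so the hitting time is $k_0(1+O(\sqrt{\varepsilon'}))$. Hence $x^{k_0}$ is whp within $O(\varepsilon'^{1/4})\sqrt n$ of a vertex of energy at least $E$. All moments of $q(x^{k_0})$ are bounded, so we may take expectations.

Let $\sigma^k_i=(\Sigma_k)_{ii}^{1/2}$. Using (16) and concavity of $e$ in its first argument,

$$E-O(\varepsilon'^{1/4})\le\mathbb EH(x^{k_0})=\sum_{k<k_0}\frac{\mathbb E\operatorname{tr}(A\Sigma_k)}{2n}\le\frac12\sum_{k<k_0}e\big(\mathbb E\overline{\sigma^k},1/k_0\big)+o(1).$$

For a uniformly random index $i$, the increments of $x_i^k$ are conditionally Gaussian with standard deviations $\sigma_i^k$. Interpolate them by Brownian bridges. This produces a control in (14), equal to $\sqrt{k_0}\,\sigma_i^k$ on the $k$-th time interval, with terminal error $O(\sqrt{\varepsilon'})$. By homogeneity of $e$, its value is the last sum, including the factor $\frac12$. Therefore $E<E_-+\varepsilon$ when $\varepsilon'$ is small and $n$ is large.

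*Proof of part 3.* Use the diffusion in (15), and put $l=\alpha^2/256$. Let

$$Z=\operatorname{sign}Y_Q-\mathbb E[\operatorname{sign}Y_Q\mid Y_{Q-l}].$$

Then $\|Y_Q-Y_{Q-l}-Z\|_2\le\sqrt\eta$ and $\mathbb E|Z|=\mathbb EZ^2=l+O(\sqrt\eta)$. Also $\|Z\|_{4/3}\le\|Z\|_1^{1/2}\|Z\|_2^{1/2}$. For small $\eta$, Hölder's inequality gives

$$\int_{Q-l}^Qu=\mathbb E[(Y_Q-Y_{Q-l})(W_Q-W_{Q-l})]\le2l^{5/4}=l\sqrt\alpha/2.$$

By Jensen's inequality, $\mathcal E(Q)\le-l\alpha/8$. Hence $E_-\le-\alpha^3/2048$.

On the other hand, for small $\alpha$ there is, with probability bounded away from zero, a vertex $x$ with $\|Gx\|_\infty\le e^{-c/\alpha}\sqrt n$ [30]. Gaussian concentration of $\min_x\|Gx\|$ then gives $H_{\max}\ge-e^{-c/\alpha}$ whp. ∎

## 5 Conclusion

For Gaussian +Hop and SK, the trap-free landscape suggested in [1] exists in full dimension. At each fixed accuracy, a single deterministic correction makes every local minimum of the CLuP objective a near ground state. For −Hop, benign landscapes reach exactly $E_-(\alpha)$, so at small loads the two signs behave differently.

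Our results concern the corrected objective (4), and we make no claim about the original objective (2). The constants are not explicit in $\varepsilon$. We have not evaluated $E_-(1)$ or decided whether it equals the ground state energy. Stojnic [2] later proposed reading the −Hop value $0.3281$ as an algorithmic threshold, and a numerical solution of (14) would test whether it equals $\sqrt{-2E_-(1)}$.
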